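# A Duality-Free Analysis of Target-Oriented Soft-Robust Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-oriented soft-robust inverse reinforcement learning (SRIRL) seeks a policy that meets a performance target under uncertain rewards and whose Bellman flow equations are least sensitive to errors in the transition kernel. The main result of the paper that introduced it is that SRIRL is equivalent to a convex-concave minimax problem, which a primal-dual algorithm solves at rate $\mathcal O(1/M)$ in $M$ iterations. The original proof of the equivalence applies strong duality twice. We replace it by one elementary lemma: the maximizing variables are scaled transition kernels, so the inner maximum can be read off from the constraints of SRIRL. The argument needs no duality or separation theorem, and it covers every norm and every empirical kernel. We also prove the rate in full, by a streamlined form of a known argument, and recover the conic reformulation from a single separation step. For the $L_\infty$-norm, we obtain the objective of SRIRL in closed form.

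## 1 Introduction

An agent that learns from demonstrations is unsure of the expert's reward, and its own dynamics may differ from the expert's. Bayesian inverse reinforcement learning (Ramachandran & Amir, 2007) describes the first uncertainty by a distribution over rewards, and Brown et al. (2020) optimize a mixture of mean and tail performance under that distribution. The paper *Target-Oriented Soft-Robust Inverse Reinforcement Learning* (Anonymous, 2025), hereafter "the source", treats the second uncertainty by robust satisficing (Long et al., 2023; Ruan et al., 2023). Its model, SRIRL, has a pair of constraints for every state and every possible transition kernel.

The source handles these infinitely many constraints by a result in two parts. Its Proposition 3 turns SRIRL into a minimax problem, and its Theorem 1 gives the convergence rate of a primal-dual algorithm on that problem. We regard the two together as its main theorem. For the rate, the source points to Chambolle & Pock (2016), so its own work lies in the equivalence. That proof first dualizes the semi-infinite constraints to obtain a conic program. It then adds auxiliary variables and dualizes again, which takes seven partial minimizations and the construction of a strictly feasible point. Finally, it removes a redundant equation, merges two vectors of multipliers, and moves the target constraints into the objective.

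We observe that the second dualization only undoes the first. Up to scaling, the variables that it produces are the transition kernels with which the model began. Of the steps above we keep only the last, and one upper bound and one family of test points replace the others.

This note makes four contributions. (*i*) We prove the minimax reformulation from the definitions alone, for every norm, where the source states it for $L_q$-norms. This is our principal simplification. (*ii*) We prove the rate under the source's stepsize condition, with an explicit constant. The mechanism here is known, and our gain over the shortest proof we know (Lu & Yang, 2023) is modest: a change of origin makes the gap linear, which removes the subdifferentials and the convexity inequalities. (*iii*) We give a short proof of the conic reformulation, on which the main theorem no longer depends. (*iv*) We evaluate the objective explicitly for the $L_\infty$-norm.

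Section 2 fixes the setting, Section 3 recalls SRIRL, Section 4 states the main theorem, and Section 5 concludes. Earlier work is discussed in Appendix A. Appendix B contains the entire proof of the main theorem, and Appendix C proves the supplementary results.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max\{x,0\}$. The all-ones vector is $\mathbf e$, and $\mathbf e_s$ is a standard basis vector. The symbol $\|\cdot\|$ denotes an arbitrary fixed norm on the space of kernels, with dual norm $\|\cdot\|_*$. For a positive semidefinite matrix $H$, we put $\|\zeta\|_H^2=\zeta^\top H\zeta$. An infeasible minimization problem has value $+\infty$.

## 2 Preliminaries

### 2.1 Markov Decision Processes

Let $\mathcal S=[S]$ be the states, $\mathcal A=[A]$ the actions, $\gamma\in(0,1)$ the discount factor, and $d$ the initial distribution. We index state-action pairs by $j$. The transition kernels form the set
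$$
\mathcal P=\{p\in\mathbb R_+^{S\cdot A\cdot S}: Bp=\mathbf e\},\qquad (Bp)_j=\sum_{s\in\mathcal S}p_{j,s},
$$
and $\hat p\in\mathcal P$ is the empirical kernel, which may have zero entries. Define the matrix $Q_s$ by the identity $p^\top Q_su=\gamma\sum_j p_{j,s}u_j$. The Bellman flow residual of $u\in\mathbb R^{S\cdot A}$ at state $s$ is
$$
\rho_s(u,p)=\mathbf e^\top u_s-d_s-p^\top Q_su,\qquad u_s=(u_{s,a})_{a\in\mathcal A}.
$$

### 2.2 Linear Rewards and Risk Measures

Given a feature matrix $F$, expert feature counts $f_{\mathrm E}$, and reward weight samples $w_1,\dots,w_N$, put $f_i(u)=w_i^\top(F^\top u-f_{\mathrm E})$. Fix $\omega\in[0,1]$ and $\varepsilon\in(0,1)$. The soft-robust performance mixes the empirical mean and conditional value-at-risk of these margins:
$$
J(u)=\frac{\omega}{N}\sum_{i}f_i(u)+(1-\omega)\max_{x\in\mathbb R}\Big\{x-\frac1{N\varepsilon}\sum_i[x-f_i(u)]_+\Big\}.
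$$
The expression in braces is piecewise linear in $x$ and tends to $-\infty$ in both directions. Its maximum is therefore attained at one of the points $x=f_i(u)$, and $J$ is continuous.

Fix a target $\tau$. For $v=(u,x,y)$ in $\mathcal V=\mathbb R_+^{S\cdot A}\times\mathbb R\times\mathbb R_+^N$, let $c(v)$ have the affine components
$$
c_0(v)=\tau-\frac\omega N\sum_i f_i(u)-(1-\omega)x+\frac{1-\omega}{N\varepsilon}\mathbf e^\top y,\qquad c_i(v)=x-f_i(u)-y_i\quad(i\in[N]).
$$
The least $y_i\ge0$ with $c_i(v)\le 0$ is $[x-f_i(u)]_+$. Hence, as in Rockafellar & Uryasev (2000),
$$
J(u)\ge\tau\iff c(u,x,y)\le0\ \text{ for some }x\in\mathbb R,\ y\in\mathbb R^N_+. \tag{1}
$$

## 3 Soft-Robust Inverse Reinforcement Learning

For weights $\phi\in\mathbb R_{++}^S$, SRIRL is the problem
$$
\begin{aligned}
\min_{u\ge0,\ k\ge0}\quad&\phi^\top k\\
\text{s.t.}\quad&|\rho_s(u,p)|\le k_s\|p-\hat p\|\qquad\forall p\in\mathcal P,\ s\in\mathcal S,\\
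&J(u)\ge\tau .
\end{aligned}\tag{2}
$$
For fixed $u$, the values $k_s\ge0$ that satisfy the constraints of state $s$ form a closed half-line or the empty set. Let $\kappa_s(u)$ be the least such value, or $+\infty$ if there is none. Thus SRIRL minimizes $\sum_s\phi_s\kappa_s(u)$ over all $u\ge0$ with $J(u)\ge\tau$.

Together with (1), the next statement is the source's conic reformulation (its Proposition 2). We do not use it to prove the main theorem.

**Proposition 1** *Fix $s$, $u$, and $k\ge0$. Then $\kappa_s(u)\le k$ if and only if there are $\overline\alpha,\underline\alpha\in\mathbb R^{S\cdot A}$ and $\overline\beta,\underline\beta\in\mathbb R_+^{S\cdot A\cdot S}$ such that*
$$
\begin{aligned}
\rho_s(u,\hat p)&\le-\hat p^\top\overline\beta,&\qquad\|\overline\beta-Q_su-B^\top\overline\alpha\|_*&\le k,\\
-\rho_s(u,\hat p)&\le-\hat p^\top\underline\beta,&\|\underline\beta+Q_su-B^\top\underline\alpha\|_*&\le k.
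\end{aligned}\tag{3}
$$

## 4 First Order Methods

### 4.1 Minimax Reformulation and Convergence Rate

For $\xi\ge0$ and $s\in\mathcal S$, define
$$
\begin{aligned}
\mathcal L(\xi)&=\{(\lambda,\theta)\in\mathbb R_+\times\mathbb R_+^{S\cdot A\cdot S}: B\theta=\lambda\mathbf e,\ \|\theta-\lambda\hat p\|\le\xi\},\\
\mathcal Z_s&=\{z_s=(\xi,\overline\lambda,\overline\theta,\underline\lambda,\underline\theta):0\le\xi\le\phi_s,\ (\overline\lambda,\overline\theta)\in\mathcal L(\xi),\ (\underline\lambda,\underline\theta)\in\mathcal L(\phi_s-\xi)\},\\
g_s(u,z_s)&=(\overline\lambda-\underline\lambda)(\mathbf e^\top u_s-d_s)-(\overline\theta-\underline\theta)^\top Q_su .
\end{aligned}
$$
Let $z=(\mu,\eta,z_1,\dots,z_S)$ range over $\mathcal Z=\mathbb R_+\times\mathbb R_+^N\times\prod_s\mathcal Z_s$. The source's minimax problem is
$$
\min_{v\in\mathcal V}\max_{z\in\mathcal Z}\ g(v,z),\qquad g(v,z)=\mu c_0(v)+\sum_{i\in[N]}\eta_ic_i(v)+\sum_{s\in\mathcal S}g_s(u,z_s). \tag{4}
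$$

Its primal-dual algorithm starts from $(v^0,z^0)\in\mathcal V\times\mathcal Z$ and, with stepsizes $\nu,\sigma>0$, iterates
$$
\begin{aligned}
v^{m+1}&=\operatorname*{arg\,min}_{v\in\mathcal V}\ g(v,z^m)+\tfrac1{2\nu}\|v-v^m\|_2^2,\\
z^{m+1}&=\operatorname*{arg\,min}_{z\in\mathcal Z}\ -g(2v^{m+1}-v^m,z)+\tfrac1{2\sigma}\|z-z^m\|_2^2 .
\end{aligned}\tag{5}
$$
Since $g$ is affine in each argument, both updates are Euclidean projections onto nonempty closed convex sets, and so are well defined. Let $z^\top Dv$ be the bilinear part of $g$, and put
$$
H=\begin{pmatrix}I/\nu&-D^\top\\-D&I/\sigma\end{pmatrix}.
$$
The source's stepsize condition is that $\frac1{2\nu}\|v\|_2^2+\frac1{2\sigma}\|z\|_2^2-z^\top Dv\ge0$ for all vectors $v,z$. This says exactly that $H\succeq0$, and it holds when $\nu\sigma\|D\|_{\mathrm{op}}^2\le1$.

**Theorem 1** *The following hold for every norm $\|\cdot\|$ and every $\hat p\in\mathcal P$.*

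*(i) For every $v=(u,x,y)\in\mathcal V$,*
$$
\sup_{z\in\mathcal Z}g(v,z)=\begin{cases}\sum_s\phi_s\kappa_s(u)&\text{if }c(v)\le0,\\+\infty&\text{otherwise.}\end{cases}\tag{6}
$$
*Consequently, (2) and (4) have the same value and, when it is finite, the same optimal $u$.*

*(ii) Suppose that $H\succeq0$, and let $(v^{\mathrm{avg}},z^{\mathrm{avg}})=\frac1M\sum_{m=1}^M(v^m,z^m)$ for $M\geq 1$. For every $(v,z)\in\mathcal V\times\mathcal Z$,*
$$
g(v^{\mathrm{avg}},z)-g(v,z^{\mathrm{avg}})\le\frac{\|(v^0-v,\ z^0-z)\|_H^2}{2M}. \tag{7}
$$

Part (i) contains Proposition 3 of the source, and part (ii) contains its Theorem 1. Remark 1 in Appendix C adds that the extrema in (2) and (4) are attained whenever they are finite.

The reason for (6) is as follows. At state $s$, the maximizing player has a budget $\phi_s$. Taking $\lambda$ units of a kernel $p$ costs $\lambda\|p-\hat p\|$ and pays $\pm\lambda\rho_s(u,p)$. By definition, the best payoff per unit cost is $\kappa_s(u)$, so the budget is worth $\phi_s\kappa_s(u)$.

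### 4.2 Closed-Form Updates for the $L_\infty$-Norm

The source implements (5) for the $L_\infty$-norm. In this case $\kappa_s$ is explicit. Put
$$
U_s^+(u)=\gamma\sum_{j:\ \hat p_{j,s}<1}u_j,\qquad U_s^-(u)=\gamma\sum_{j:\ \hat p_{j,s}>0}u_j .
$$

**Proposition 2** *Let $S\ge2$, $\|\cdot\|=\|\cdot\|_\infty$, and $u\ge0$. Then $\kappa_s(u)=\max\{U_s^+(u),U_s^-(u)\}$ if $\rho_s(u,\hat p)=0$, and $\kappa_s(u)=+\infty$ otherwise. If no entry of $\hat p$ equals $1$, then every $u$ that is feasible in (2) is optimal, with value $\frac{\gamma}{1-\gamma}\mathbf e^\top\phi$.*

It follows that (6) remains true if $g_s$ and $\mathcal Z_s$ are replaced by
$$
\lambda\,\rho_s(u,\hat p)+\xi\,U_s^+(u)+(\phi_s-\xi)\,U_s^-(u),\qquad(\lambda,\xi)\in\mathbb R\times[0,\phi_s].
$$
The bound (7) also remains true, with the new matrix $D$, because its proof applies to any objective that is affine in each argument. Both feasible sets are now products of intervals, so each update is a matrix-vector product followed by clipping. Once the coefficients are formed, an exact iteration takes $\mathcal O(S^2A+NSA)$ operations. For comparison, the source's Proposition 8 gives $\mathcal O(S^3A\log S\,\log^2(1/\delta)+NSA)$ for a dual update in (4) at search precision $\delta$.

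The last assertion of Proposition 2 applies almost surely to the random kernels of the source's scalability study (its Appendix H.1). We make no such claim for its two applications, which restrict the support of the kernels.

## 5 Conclusion

The inner maximization in the minimax form of SRIRL is a rescaling of the model's own constraints. This gives the equivalence without duality, and the rate follows from two optimality conditions and a telescoping sum. For the $L_\infty$-norm, the objective depends on the empirical kernel only through the positions of its zeros and ones. It would be useful to identify distances that retain more of the kernel while keeping the updates explicit.

## A Related Work

The model (2), the reformulations (3) and (4), and the use of (5) to solve them are due to the source. Its closest predecessor is Ruan et al. (2023), who apply robust satisficing to the Bellman flow constraints and derive a tractable reformulation and a first-order method. Constraints whose permitted violation grows with the distance from nominal data appear earlier in Ben-Tal et al. (2006).

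The substitution $\theta=\lambda p$ is the classical homogenization of Charnes & Cooper (1962). In robust optimization, Gorissen et al. (2014) use such a substitution to convexify the optimistic dual of Beck & Ben-Tal (2009). The source itself uses the single ray $\theta=\lambda\hat p$ to discard a redundant equation. Our step is to parametrize all of $\mathcal L(\xi)$ in this way and to evaluate the inner maximum at fixed $u$, so that no minimum and maximum are ever exchanged.

The iteration (5) and its ergodic rate are due to Chambolle & Pock (2011; 2016). The matrix $H$ comes from the proximal point interpretation of He & Yuan (2012). Lu & Yang (2023) write the iteration as a subdifferential inclusion and then derive the rate for general convex-concave objectives in four lines. Our proof of Theorem 1(ii) is their telescoping argument, specialized to objectives that are affine in each argument.

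## B Proof of the Main Theorem

**Lemma 1** *For every $s$ and $u$, we have $\sup_{z_s\in\mathcal Z_s}g_s(u,z_s)=\phi_s\kappa_s(u)$ in $[0,+\infty]$.*

*Proof of Lemma 1* Call the supremum $G$. Since $0\in\mathcal Z_s$, we have $G\ge0$. Observe that
$$
\mathcal L(\xi)=\{(\lambda,\lambda p):\ \lambda\ge0,\ p\in\mathcal P,\ \lambda\|p-\hat p\|\le\xi\}.
$$
Indeed, for $\lambda>0$ take $p=\theta/\lambda$, while for $\lambda=0$ the conditions $\theta\ge0$ and $B\theta=0$ force $\theta=0$. Therefore $G$ is the supremum of
$$
\overline\lambda\,\rho_s(u,\overline p)-\underline\lambda\,\rho_s(u,\underline p)\qquad\text{subject to}\qquad\overline\lambda\,\|\overline p-\hat p\|+\underline\lambda\,\|\underline p-\hat p\|\le\phi_s, \tag{8}
$$
over $\overline\lambda,\underline\lambda\ge0$ and $\overline p,\underline p\in\mathcal P$.

If $\kappa_s(u)$ is finite, inserting $|\rho_s(u,p)|\le\kappa_s(u)\|p-\hat p\|$ into (8) gives $G\le\phi_s\kappa_s(u)$. Otherwise this inequality is trivial.

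For the reverse inequality, we may assume $G<\infty$. Take any $p\in\mathcal P$ and $t>\|p-\hat p\|$. In (8), let both kernels be $p$, let one of $\overline\lambda,\underline\lambda$ be $\phi_s/t$, and let the other be $0$. The two choices give $|\rho_s(u,p)|\le(G/\phi_s)\,t$. Letting $t\downarrow\|p-\hat p\|$ shows that $\kappa_s(u)\le G/\phi_s$. $\square$

*Proof of Theorem 1(i)* The supremum separates over the factors of $\mathcal Z$. The variables $\mu,\eta\ge0$ contribute $0$ if $c(v)\le0$, and $+\infty$ otherwise. By Lemma 1, the factor $\mathcal Z_s$ contributes $\phi_s\kappa_s(u)$. This proves (6). By (1), minimizing (6) over $(x,y)$ leaves $\sum_s\phi_s\kappa_s(u)$ if $J(u)\ge\tau$, and $+\infty$ otherwise. Minimizing (2) over $k$ leaves the same function of $u$. $\square$

*Proof of Theorem 1(ii)* Move the origin to the comparison point $(v,z)$. This preserves $D$. It also preserves the form of (5), because $2v^{m+1}-v^m$ is an affine combination. Now $\mathcal V$ and $\mathcal Z$ contain $0$, and, up to an additive constant,
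$$
g(v',z')=z'^\top Dv'+a^\top v'-b^\top z'
$$
for some vectors $a,b$. The left side of (7) becomes the linear expression $a^\top v^{\mathrm{avg}}+b^\top z^{\mathrm{avg}}$.

At each minimizer in (5), the derivative of the objective in the direction of the feasible point $0$ is nonnegative. That is,
$$
\begin{aligned}
\big(a+D^\top z^m+\tfrac1\nu(v^{m+1}-v^m)\big)^\top v^{m+1}&\le0,\\
\big(b-D(2v^{m+1}-v^m)+\tfrac1\sigma(z^{m+1}-z^m)\big)^\top z^{m+1}&\le0 .
\end{aligned}
$$
Write $\zeta^m=(v^m,z^m)$ and add these two inequalities. We obtain
$$
a^\top v^{m+1}+b^\top z^{m+1}\le(\zeta^m-\zeta^{m+1})^\top H\zeta^{m+1}\le\tfrac12\|\zeta^m\|_H^2-\tfrac12\|\zeta^{m+1}\|_H^2,
$$
where the second step is $\|\zeta^m-\zeta^{m+1}\|_H^2\ge0$. Averaging over $m=0,\dots,M-1$ and using $\|\zeta^M\|_H^2\ge0$ gives (7). $\square$

## C Additional Theoretical Results and Proofs

Consider the closed cone
$$
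\mathcal T=\{h:\ Bh=0,\ h_{j,s'}\ge0\text{ whenever }\hat p_{j,s'}=0\}.
$$
It contains $\mathcal P-\hat p$, and each $h\in\mathcal T$ satisfies $\hat p+th\in\mathcal P$ for all small $t>0$. The constraint of (2) at $p=\hat p$ forces $\rho_s(u,\hat p)=0$, in which case $\rho_s(u,\hat p+th)=-t\,h^\top Q_su$. Hence
$$
\kappa_s(u)=\begin{cases}\max\{|h^\top Q_su|:\ h\in\mathcal T,\ \|h\|\le1\}&\text{if }\rho_s(u,\hat p)=0,\\+\infty&\text{otherwise.}\end{cases}\tag{9}
$$

*Proof of Proposition 1* The two linear inequalities in (3) have nonpositive right sides. They therefore hold exactly when $\rho_s(u,\hat p)=\hat p^\top\overline\beta=\hat p^\top\underline\beta=0$. So (3) is solvable if and only if $\rho_s(u,\hat p)=0$ and both vectors $\pm Q_su$ lie in
$$
\mathcal C=\{\beta-B^\top\alpha:\ \alpha\in\mathbb R^{S\cdot A},\ \beta\ge0,\ \hat p^\top\beta=0\}+\{r:\|r\|_*\le k\}.
$$
This set is closed and convex, being the sum of a finitely generated cone and a compact ball. The infimum of $h^\top r$ over $r\in\mathcal C$ equals $-k\|h\|$ for $h\in\mathcal T$, and $-\infty$ for all other $h$. A closed convex set is the intersection of the closed half-spaces that contain it. Thus both vectors $\pm Q_su$ lie in $\mathcal C$ if and only if $|h^\top Q_su|\le k\|h\|$ for all $h\in\mathcal T$. Now apply (9). $\square$

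**Remark 1 (Attainment)** Suppose that $\kappa_s(u)<\infty$. Take a maximizer $h$ in (9) and $t>0$ with $p=\hat p+th\in\mathcal P$. In (8), the kernel $p$ with multiplier $\phi_s/t$ on the appropriate side, and $0$ on the other, attains $\phi_s\kappa_s(u)$. So the supremum in (6) is attained whenever it is finite.

By (9), the feasible $u$ in (2) are those with $u\ge0$, $J(u)\ge\tau$, and $\rho_s(u,\hat p)=0$ for all $s$. Summing these equations gives
$$
\mathbf e^\top u=1/(1-\gamma), \tag{10}
$$
so the feasible $u$ form a compact set. Each $\kappa_s$ is continuous on this set by (9). Hence the minima in (2) and (4) are attained whenever (2) is feasible.

*Proof of Proposition 2* By (9), we may assume $\rho_s(u,\hat p)=0$. Let $h\in\mathcal T$ with $\|h\|_\infty\le1$. If $\hat p_{j,s}=0$, then $h_{j,s}\ge0$. If $\hat p_{j,s}=1$, then $h_{j,s}\le0$, because row $j$ of $h$ sums to zero and its other entries are nonnegative. Since $u\ge0$,
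$$
-U_s^-(u)\le h^\top Q_su=\gamma\sum_jh_{j,s}u_j\le U_s^+(u).
$$

To attain the upper bound, in each row with $\hat p_{j,s}<1$ choose $s'\ne s$ with $\hat p_{j,s'}>0$ and set $h_j=\mathbf e_s-\mathbf e_{s'}$. To attain the lower bound, in each row with $\hat p_{j,s}>0$ choose any $s'\neq s$ and set $h_j=\mathbf e_{s'}-\mathbf e_s$. In both cases set the remaining rows to zero, so that $h\in\mathcal T$ and $\|h\|_\infty\le1$. The formula for $\kappa_s$ now follows from (9).

If no entry of $\hat p$ equals $1$, then $U_s^+(u)=\gamma\,\mathbf e^\top u\ge U_s^-(u)$. By (10), every feasible $u$ then has $\kappa_s(u)=\gamma/(1-\gamma)$ for all $s$. $\square$
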